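\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\np}{np}
\DeclareMathOperator{\Soc}{Soc}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Aff}{Aff}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

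\title{The Margin of Scattering Networks on Finite Groups:\\ Nilpotency, Solvability and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scattering networks on finite groups are stable and equivariant. We determine on which groups they can also keep typical signals apart. We measure this by the margin with which a hyperplane separates the scattering vectors of all left translates of a Gaussian white noise from those of an independent one. On a family of finite groups, networks of bounded depth built from Parseval frames of class functions can keep the mean square margin bounded below if and only if the groups have nilpotent subgroups of bounded index and bounded class. With arbitrary Parseval filters, the condition is to have solvable subgroups of bounded index and bounded derived length. The same criteria hold at infinite depth when the mean of the low pass filter is bounded away from zero. If the depth is fixed and the least prime factor of the group order tends to infinity, a margin persists exactly when the depth reaches the nilpotency class in the first case, and the derived length in the second. At bounded depth, the negative statements hold for group convolutional networks of any width whose linear layers and pointwise activations are non-expansive.
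\\
\noindent\textbf{Keywords:} scattering, G-CNNs, margin, depth separation, nilpotent groups, solvable groups.
\end{abstract}

\tableofcontents

\section{Introduction}

A representation used to classify signals with a group of symmetries has two tasks. It must treat the translates of a signal alike, and it must keep different orbits apart. The scattering transform of Mallat \cite{Mallat}, a cascade of wavelet convolutions and moduli, is a model of a convolutional network in which such requirements can be studied rigorously.

Arias, Barbieri and Hern\'andez \cite{ABH} defined a scattering transform on an arbitrary finite group $G$, with class functions as wavelets. They proved that it is non-expansive and equivariant, and that it preserves energy under an admissibility condition. These properties do not say how well different orbits can be separated, and in \cite{ABH} this is tested numerically. In one experiment, functions on $S_6$ are drawn at random and a support vector machine has to recognize their left translates. After another one, the authors ask which wavelets are best suited to the affine groups $\Aff(\FF_p)$.

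In this work we study the first experiment, with Gaussian signals, on all finite groups and for all choices of wavelets. The answer is algebraic. Roughly speaking, one layer can remove one abelian section of the group and no more, however many filters it has. If the filters are class functions, the section must be central, up to bounded index.

\subsection{Results}

Section \ref{sec:margin} defines the margin. Let $f$ have independent standard Gaussian values on $G$, let $S[p]f$ be its scattering coefficient along a path $p$, and let $\langle\,\cdot\,\rangle$ denote the mean over $G$. We put
\[
V_m(G)=\sup\sum_{|p|\le m}\Var\,\langle S[p]f\rangle .
\]
We write $V^{\cl}_m$ if the supremum runs over the Parseval frames of class functions, as in \cite{ABH}, and $V_m^{\all}$ if it runs over all Parseval frames of filters. The number of filters is not restricted. The sum is half the mean square distance between the convex hulls of the scattering vectors of two independent random orbits. The quantities $V^{\cl}_{\infty,\beta}$ and $V^{\all}_{\infty,\beta}$ are defined in the same way with paths of all lengths, for frames whose low pass filter satisfies $|\langle\phi\rangle|^2\ge\beta$.

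Our main results are Theorems \ref{th:nil} and \ref{th:sol}. For any family $\mathcal G$ of finite groups, they state that
\begin{align*}
\inf_{G\in\mathcal G}V^{\cl}_m(G)>0\ \text{ for some } m
&\iff
\begin{array}{l}\text{the groups in $\mathcal G$ have nilpotent subgroups}\\ \text{of bounded index and bounded class,}\end{array}\\[4pt]
\inf_{G\in\mathcal G}V^{\all}_m(G)>0\ \text{ for some } m
&\iff
\begin{array}{l}\text{the groups in $\mathcal G$ have solvable subgroups}\\ \text{of bounded index and bounded derived length.}\end{array}
\end{align*}
Both equivalences remain true with $V_{\infty,\beta}$ in place of $V_m$, for any fixed $0<\beta<1$. The obstruction comes from the architecture: by Proposition \ref{prop:benchmark}, on every finite group there is a non-expansive left invariant map whose variance is at least an absolute constant.

Theorem \ref{th:exact} gives the exact depth. Let $\ell$ be the least prime factor of $|G|$. There are positive constants $c_m$ and $C_m$, depending only on $m$, such that
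\[
V^{\cl}_m(G)\ge c_m\ \text{ if $G$ is nilpotent of class at most $m$},\qquad
V^{\cl}_m(G)\le \frac{C_m}{(\log\ell)^{1/3}}\ \text{ otherwise.}
\]
The same holds for $V^{\all}_m$ and solvable groups of derived length at most $m$. Thus, for every $m$, there are families of groups on which depth $m+1$ has a margin and depth $m$ has none at any width.

The networks that achieve a margin are constructed in Section \ref{sec:construction}. The upper bounds rest on Proposition \ref{prop:propagation}, which follows correlations through the layers of any non-expansive group convolutional network (G-CNN). Channel mixing, biases and activations such as ReLU are allowed there. For class functions, we show in Section \ref{sec:class} that each layer costs one commutator, and we obtain, for every finite group,
\[
V_m^{\cl}(G)\le C\,2^m\left(\log\frac1{\np_m(G)}\right)^{-1/3},\qquad
\np_m(G)=\PP\big([x_0,x_1,\dots,x_m]=\mathbf 1\big),
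\]
where $x_0,\dots,x_m$ are independent uniform elements of $G$. We then deduce the structure of $G$ from a lower bound on $\np_m(G)$. Section \ref{sec:general} treats arbitrary filters, and Section \ref{sec:infinite} treats infinite depth and completes the proofs.

Section \ref{sec:examples} contains examples. The margin tends to zero on $S_n$ for all filters. On $\Aff(\FF_p)$ it tends to zero for all class function wavelets, while two layers of other filters keep it bounded below. These results concern white noise and large groups. They make no prediction for structured data or for a fixed small group, and we do not claim that the logarithmic rates are optimal.

\subsection{Related work}

Much of the theory of scattering is about energy; see \cite{Mallat,FG,Getter}. Mallat \cite{Mallat} also considered the variance of the scattering coefficients of a stationary process, for a fixed wavelet and a growing window. Here the wavelets are chosen, separately for each group, to make this variance as large as possible. H\"aberle and B\"olcskei \cite{HB} study the separation capacity of scattering networks on cyclic groups, a notion that does not involve a margin.

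Which signals an equivariant network can distinguish, and which functions it can approximate, has been studied without norm constraints in \cite{Pacini1,Pacini2}. Invariant networks that memorize a given data set are constructed in \cite{DFG}. Without equivariance, networks with non-expansive layers and unrestricted depth approximate every non-expansive map on compact sets \cite{Goujon,MFS}. Stable invariants that are not tied to a convolutional architecture are the subject of \cite{CIMP,BDMQV}. The idea of removing a group one section at a time, which we use in Section \ref{sec:construction}, appears in the combined scattering of \cite{Mallat} and in the distortion bounds along subnormal series of \cite{BDMQV}. We know of no earlier result showing that such a series is necessary.

Solvability also governs the depth of circuits and transformers that multiply group elements \cite{Barrington,Liu}. That is a different problem, in which the size is limited and the lower bounds for threshold circuits depend on conjectures in complexity theory. Our bounds limit the norms of the layers instead, and they are unconditional.

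The use of contractions of chaos kernels to control dependence comes from the work of Nourdin, Nualart and Peccati \cite{NNP} and its predecessors. Lemma \ref{lem:schur} is the standard mechanism behind quasirandom groups \cite{Gowers}. Groups with $\np_m(G)\ge\varepsilon$ were described by P.~M.~Neumann \cite{Neumann} for $m=1$ and by Eberhard and Shumyatsky \cite{ES} for $m=2$. For all $m$ and a bounded number of generators, see \cite{Shalev,MTVV}. In those cases the conclusions are stronger than that of Theorem \ref{th:group}, since the class does not depend on $\varepsilon$. We need all $m$ and no bound on the generators. We do not know a reference for that case, and we include a proof.

\section{The margin of a scattering network}\label{sec:margin}

Let $G$ be a finite group with identity $\mathbf 1$. For $f,\psi:G\to\CC$ we write
\[
\langle f\rangle=\frac1{|G|}\sum_{x\in G}f(x),\qquad \|f\|^2=\langle|f|^2\rangle,\qquad
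f*\psi(x)=\frac1{|G|}\sum_{y\in G}f(y)\psi(y^{-1}x).
\]
The translations are $L_gf(x)=f(g^{-1}x)$ and $R_gf(x)=f(xg)$. The operators $f\mapsto f*\psi$ are the linear combinations of the $R_g$, and they commute with every $L_g$. Commutators are $[a,h]=a^{-1}h^{-1}ah$ and $[x_0,\dots,x_m]=[[x_0,\dots,x_{m-1}],x_m]$. The letter $C$ denotes absolute constants.

\begin{definition}
A \emph{frame} is a finite family $\phi,\psi_1,\dots,\psi_J\in L^2(G)$ such that
\begin{equation}\label{eq:parseval}
\|f*\phi\|^2+\sum_{j=1}^J\|f*\psi_j\|^2=\|f\|^2\qquad\forall\ f\in L^2(G).
\end{equation}
It is \emph{$\beta$-admissible} if $|\langle\phi\rangle|^2\ge\beta$. For a path $p=(j_1,\dots,j_m)$ of length $|p|=m\ge0$ we put
\[
U[p]f=\big|\cdots\big||f*\psi_{j_1}|*\psi_{j_2}\big|\cdots*\psi_{j_m}\big|,\qquad S[p]f=(U[p]f)*\phi ,
\]
with $U[\emptyset]f=f$.
\end{definition}

If the frame consists of class functions, this is the $G$-scattering transform of \cite{ABH}. A kernel that is admissible with constant $\beta$ in the sense of \cite[Definition 4.3]{ABH} gives a $\beta$-admissible frame.

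The widest slab that separates two finite sets in a Hilbert space has width equal to the distance between their convex hulls. For two orbits this distance is easy to compute.

\begin{lemma}\label{lem:hull}
Let $0\le m\le\infty$ and $Sf=(S[p]f)_{|p|\le m}$. The squared distance between the convex hulls of $\{SL_gf\}_{g\in G}$ and $\{SL_gf'\}_{g\in G}$ is
\[
\sum_{|p|\le m}\big|\langle S[p]f\rangle-\langle S[p]f'\rangle\big|^2 .
\]
\end{lemma}

\begin{proof}
Since $S[p]L_g=L_gS[p]$, the barycenter of the first set is the family of constant functions $\langle S[p]f\rangle$. The orthogonal projection onto families of constant functions is non-expansive and maps each hull to its barycenter. Hence the barycenters are a closest pair.
\end{proof}

A \emph{white noise} is a random function $f:G\to\RR$ with independent standard Gaussian values, so that $\EE\|f\|^2=1$. For two independent white noises, the expectation of the sum in Lemma \ref{lem:hull} is $2\sum_p\Var\langle S[p]f\rangle$, where $\Var Z=\EE|Z-\EE Z|^2$.

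\begin{definition}
Let $f$ be a white noise. We denote by $V^{\all}_m(G)$ the supremum of $\sum_{|p|\le m}\Var\langle S[p]f\rangle$ over all frames. We denote by $V^{\all}_{\infty,\beta}(G)$ the supremum of the sum over all paths, taken over the $\beta$-admissible frames. Restricting to frames of class functions gives $V^{\cl}_m(G)$ and $V^{\cl}_{\infty,\beta}(G)$.
\end{definition}

All these numbers are at most $1$. Invariance and stability alone do not force them to be small.

\begin{proposition}\label{prop:benchmark}
There is an absolute constant $c>0$ such that every finite group admits a non-expansive map $\Phi$ from $L^2(G)$ to a Hilbert space with $\Phi\circ L_g=\Phi$ for all $g$, and with $\EE\|\Phi f-\Phi f'\|^2\ge c$ for independent white noises $f,f'$.
\end{proposition}

\begin{proof}
Let $T_f=|G|^{-1/2}\sum_xf(x)L_x$ and let $\tau$ be the normalized trace, so that $\tau(T_f^*T_f)=\|f\|^2$. Put $\Phi f=|T_f|/\sqrt2$, where $|T|=(T^*T)^{1/2}$. This map is invariant because $T_{L_gf}=L_gT_f$. It is non-expansive by the inequality $\||A|-|B|\|_{\HS}\le\sqrt2\|A-B\|_{\HS}$ of \cite{AY}.

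Write $\|Y\|_r=(\EE\,\tau|Y|^r)^{1/r}$ and $X=|T_f|^2-|T_{f'}|^2$. The coefficient of $L_g$ in $|T_f|^2$ is $|G|^{-1}\sum_xf(x)f(xg)$, whose variance is at least $1/|G|$. Thus $\|X\|_2^2\ge2$. Wick's formula gives $\|T_f\|_{2k}^{2k}\le(2k-1)!!$, since each pairing contributes at most $1$. By H\"older's inequality,
\[
2\le\|X\|_4\|X\|_{4/3}\le 2\|T_f\|_8^2\cdot2\|T_f\|_4\,\big\||T_f|-|T_{f'}|\big\|_2\le C\,\big\||T_f|-|T_{f'}|\big\|_2 .\qedhere
\]
\end{proof}

\section{Construction of scattering networks with a margin}\label{sec:construction}

On an abelian group, the moduli of the Fourier coefficients of a white noise are invariant, and they fluctuate as much as the coefficients themselves. We repeat this operation along a normal series.

\begin{theorem}\label{th:construction} ({\bf Lower bound})
Let $b,c\ge1$ and $0<\beta<1$. There is $\kappa=\kappa(b,c,\beta)>0$ with the following property. If $G$ has a normal subgroup $F$ of index at most $b$ which is solvable of derived length at most $c$, then some $\beta$-admissible frame satisfies
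\[
\sum_{|p|=c}\Var\langle S[p]f\rangle\ge\kappa
\]
for a white noise $f$. If $F$ is nilpotent of class at most $c$, the frame can be made of class functions.
\end{theorem}

\begin{proof}
Let $\{\mathbf 1\}=F_0\le F_1\le\dots\le F_c=F$ be the derived series of $F$ in the first case and its upper central series in the second, with repeated terms if needed. Each $F_i$ is normal in $G$, and $A_i=F_i/F_{i-1}$ is abelian. Divide the characters of $A_i$ into \emph{blocks}. In the first case the blocks are single characters. In the second they are the orbits under conjugation by $G$, and these have at most $b$ elements because $F$ acts trivially. In both cases the trivial character is a block.

Let $P_i$ be the average of the $R_a$ with $a\in F_i$. For a block $O$ of $A_i$ put
\[
e_O=\sum_{\chi\in O}\frac1{|F_i|}\sum_{a\in F_i}\overline{\chi(a)}\,R_a .
\]
For each $i$, the operators $e_O$ and $I-P_{i-1}$ are orthogonal projections with sum $I$. In the second case they are convolutions with class functions. We take all of them, for $1\le i\le c$ and multiplied by $\sqrt{(1-\beta)/c}$, as wavelets, and we let $\phi$ act as $\sqrt\beta\,I$. This is a $\beta$-admissible frame.

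Consider a path $p=(O_1,\dots,O_c)$, where $O_i$ is a block of $A_i$. Put $Y_0=f$ and $Y_i=P_i|e_{O_i}Y_{i-1}|$. The function $Y_i$ is constant on each coset of $F_i$, and its value there depends only on the restriction of $f$ to that coset. Its values on different cosets are therefore independent and identically distributed. Let $y_i=|F_i|^{1/2}Y_i(\mathbf 1)$. Since $e_{O_i}=e_{O_i}P_{i-1}$,
\begin{equation}\label{eq:pathvariance}
\Var\langle S[p]f\rangle=\beta\Big(\frac{1-\beta}{c}\Big)^{c}\Var\langle Y_c\rangle=\beta\Big(\frac{1-\beta}{c}\Big)^{c}\,\frac{\Var y_c}{|G|}.
\end{equation}
With $A=A_i$, $O=O_i$ and independent copies $y^{(a)}$ of $y_{i-1}$, we have
\[
y_i=\frac1{|A|}\sum_{a\in A}\Big|\sum_{\chi\in O}\chi(a)Z_\chi\Big|,\qquad Z_\chi=|A|^{-1/2}\sum_{a\in A}\overline{\chi(a)}\,y^{(a)} .
\]
Thus $y_i$ is a norm of the vector $(Z_\chi)_{\chi\in O}$, and
\begin{equation}\label{eq:norms}
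\max_{\chi\in O}|Z_\chi|\le y_i\le\Big(\sum_{\chi\in O}|Z_\chi|^2\Big)^{1/2}.
\end{equation}
By Bessel's inequality and induction, $y_i$ is a $1$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\EE|y_i-\EE y_i|^3\le C$.

Suppose that $s^2=\Var y_{i-1}\ge v>0$. We claim that at least $\theta|A|$ blocks give $\Var y_i\ge v'$, where $\theta,v'>0$ depend only on $v$ and $b$.

Let $O$ be a nontrivial block and $\chi\in O$. Then $\EE Z_\chi=0$ and $\EE|Z_\chi|^2=s^2$, and $\operatorname{Re}Z_\chi$ has variance at least $s^2/2$. By the Berry--Esseen theorem, there are $n_0=n_0(v,b)\ge2$ and $c_b>0$ such that
\[
\PP\big(\operatorname{Re}Z_\chi\ge2\sqrt b\,s\big)\ge c_b\qquad\text{if }|A|\ge n_0 .
\]
By \eqref{eq:norms} we have $\EE y_i\le\sqrt b\,s$, and hence $\Var y_i\ge c_bs^2$. There are at least $(|A|-1)/b$ such blocks. If instead $|A|<n_0$, we use only the trivial block. For $i\ge2$ the variables $y^{(a)}$ are nonnegative, so this block gives $\Var y_i=s^2$. For $i=1$ it gives $\Var y_1=1-2/\pi$. This proves the claim.

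We start from $\Var y_0=1$ and apply the claim $c$ times. We obtain at least $\theta_1|F|$ paths with $\Var y_c\ge v_1$, where $\theta_1,v_1>0$ depend only on $b$ and $c$. Summing \eqref{eq:pathvariance} over these paths finishes the proof.
\end{proof}

\section{Propagation of correlations in G-CNNs}\label{sec:propagation}

The upper bounds hold for a class of networks that is much larger than the scattering trees.

\begin{definition}
A \emph{non-expansive G-CNN} $\mathcal N$ of depth $m$ computes vectors $X^{j}\in L^2(G)^{n_j}$ by
\[
X^0=f,\qquad X^{j+1}_k(x)=\sigma_{j,k}\big((W_jX^j)_k(x)\big),\qquad 0\le j<m .
\]
Here $W_j$ is a matrix of convolutions $h\mapsto h*\psi$ with operator norm at most $1$, and each $\sigma_{j,k}:\CC\to\CC$ is $1$-Lipschitz. The network is \emph{central} if all its filters are class functions. Its \emph{variance} is
\[
v(\mathcal N)=\sum_k\Var\langle X^m_k\rangle ,\qquad f\text{ a white noise.}
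\]
\end{definition}

The propagators $(U[p]f)_{|p|=j}$ of a frame form such a network $\mathcal N_j$ of depth $j$. Since $|\langle\phi\rangle|\le1$,
\begin{equation}\label{eq:reduction}
\sum_{|p|\le m}\Var\langle S[p]f\rangle\le\sum_{j=0}^mv(\mathcal N_j).
\end{equation}

\subsection{Channels as Gaussian functionals}

We refer to \cite[Chapters 1 and 2]{NP} for the Wiener chaos. A square integrable function $u$ of the white noise has an orthogonal expansion $u=\sum_{n\ge0}I_n(u_n)$, with symmetric tensors $u_n\in(\CC^G)^{\otimes n}$. Tensors and gradients carry the unnormalized Euclidean norm. We normalize $I_n$ to be isometric, so that
\[
u_n=\frac{\EE\nabla^nu}{\sqrt{n!}},\qquad \Var u=\sum_{n\ge1}\|u_n\|^2,\qquad\EE\|\nabla u\|^2=\sum_{n\ge1}n\|u_n\|^2 .
\]
The first identity holds if $u$ is smooth and its derivatives grow at most polynomially. Let $\Pi_t$ be the orthogonal projection onto the polynomials of degree at most $t$.

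The formula $\Lambda(g)u(f)=u(L_g^{-1}f)$ defines a unitary representation of $G$, which acts on $u_n$ by $L_g^{\otimes n}$. By equivariance, a channel $X$ of a network is determined by the random variable $u=X(\mathbf 1)$, because $X(x)=\Lambda(x)u$. A filter $\sum_ga(g)R_g$ replaces $u$ by $\sum_ga(g)\Lambda(g)u$. A matrix over the group algebra that is a contraction in the regular representation is a contraction in every unitary representation. Hence $W_j$ acts as a contraction on each chaos. A $1$-Lipschitz activation increases neither the variance nor the gradient. Starting from $u=f(\mathbf 1)$, we find that the channels $u^k$ of any layer satisfy
\begin{equation}\label{eq:sobolev}
\sum_k\Var u^k\le1,\qquad\sum_k\EE\|\nabla u^k\|^2\le1 .
\end{equation}
In a central network, each $u^k$ is also \emph{conjugation invariant}: it does not change if $f$ is replaced by $x\mapsto f(h^{-1}xh)$.

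The variance of $\langle X\rangle$ is the total squared norm of the $G$-invariant parts of the tensors $u_n$ with $n\ge1$. An activation can turn an invariant factor of a tensor into an invariant tensor. For this reason we also let $G$ act on only some of the indices. For $1\le b\le n$, put
\[
L_g^{(b)}=L_g^{\otimes b}\otimes I^{\otimes(n-b)} .
\]
For a probability measure $\nu$ on $G$ and a representation $\lambda$, write $\lambda(\nu)=\EE_{g\sim\nu}\lambda(g)$. We call $\nu$ a \emph{test measure} if it is invariant under conjugation and $\lambda(\nu)\ge0$ for every unitary $\lambda$. Then $\lambda(\nu)$ dominates the projection onto the invariant vectors. For a polynomial $u$ we define
\[
Q_\nu(u)=\sum_{n\ge1}\sum_{b=1}^n\big\langle L^{(b)}(\nu)u_n,u_n\big\rangle .
\]
The matrices $L^{(b)}(\nu)$ are real and symmetric, so $Q_\nu(u)=Q_\nu(\operatorname{Re}u)+Q_\nu(\operatorname{Im}u)$. Their square roots commute with every $L_g^{\otimes n}$, and hence with the filters. Therefore
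\begin{equation}\label{eq:linear}
\text{a linear layer $W_j$ does not increase }\sum_kQ_\nu(u^k).
\end{equation}

\subsection{The effect of an activation}

An activation can increase $Q_\nu$. We bound the new value by $Q_{\nu'}$ for a second test measure $\nu'$, which is related to $\nu$ as follows.

\begin{definition}\label{def:step}
A pair $(\nu,\nu')$ of test measures is an \emph{$(A,\eta)$-step} if
\begin{equation}\label{eq:step}
\Big(\EE_{g\sim\nu}\tr\big(\rho\,\lambda(g)\rho\,\lambda(g)^*\big)\Big)^3\le A\tr\big(\rho\,\lambda(\nu')\big)+\eta
\end{equation}
for every finite dimensional unitary representation $\lambda$ and every operator $\rho\ge0$ with $\tr\rho\le1$. It is a \emph{weak $(A,\eta)$-step} if \eqref{eq:step} holds whenever, in addition, $\rho$ commutes with a unitary representation $\alpha$ such that $\alpha(h)\lambda(g)\alpha(h)^*=\lambda(hgh^{-1})$ for all $g,h\in G$.
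\end{definition}

From now on $t\ge1$ is an integer and $K=\exp(C_0t^3)$, where $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:activation}
Let $u$ be a polynomial of degree at most $t$ with variance $s^2$, and let $\sigma:\CC\to\CC$ be $1$-Lipschitz. Put
\[
\tilde\sigma(z)=\EE\,\sigma\big(z+st^{-1/2}\xi\big),\qquad w=\Pi_t\,\tilde\sigma(u),
\]
where $\xi$ is a standard Gaussian vector in $\RR^2=\CC$. Suppose that $(\nu,\nu')$ is an $(A,\eta)$-step, or that it is a weak one and $u$ is conjugation invariant. Then
\[
Q_\nu(w)\le K\,s^{5/3}\big(A\,Q_{\nu'}(u)+\eta s^2\big)^{1/6}.
\]
\end{lemma}

\begin{proof}
If $s=0$, then $w$ is constant. Otherwise we rescale and assume that $s=1$. We write $\lesssim$ for an inequality up to a factor $\exp(Ct^3)$, and we put $\delta=A\,Q_{\nu'}(u)+\eta$.

Let $z$ be the real or the imaginary part of $u$, and let $1\le b\le r\le t$. We first show that
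\begin{equation}\label{eq:overlap}
\EE_{g\sim\nu}\,\EE\,\big|\langle L^{(b)}_g\nabla^rz,\nabla^rz\rangle\big|\lesssim\delta^{1/6}.
\end{equation}
For $r\le a\le n$, regard $z_n$ as a real matrix $Z_{n,a}$ whose rows are labelled by the first $a$ indices. Put $\rho_a=\sum_{n\ge a}Z_{n,a}Z_{n,a}^{T}$. Then
\[
\rho_a\ge0,\qquad\tr\rho_a\le1,\qquad\tr\big(\rho_aL^{(b)}(\nu')\big)\le Q_{\nu'}(u).
\]
If $u$ is conjugation invariant, then $\rho_a$ commutes with the action $\alpha$ of $G$ by simultaneous conjugation of all $a$ indices. This action and $\lambda=L^{(b)}$ are related as in Definition \ref{def:step}. In both cases, therefore,
\begin{equation}\label{eq:purity}
\EE_{g\sim\nu}\tr\big(\rho_aL^{(b)}_g\rho_aL_g^{(b)*}\big)\le\delta^{1/3}.
\end{equation}
Now $\nabla^rz=\sum_{n\ge r}\sqrt{n!/(n-r)!}\;I_{n-r}(z_n)$, where the first $r$ indices of $z_n$ are left free. We apply the product formula for multiple integrals. It expresses $\langle L^{(b)}_g\nabla^rz,\nabla^rz\rangle$ as a sum of at most $t^3$ multiple integrals, with coefficients $\lesssim1$. Their kernels are the symmetrizations of the contractions
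\[
\big(L^{(b)}_gZ_{n,a}\big)^TZ_{n',a},\qquad r\le a\le\min(n,n').
\]
The squared norm of such a contraction is
\[
\tr\big(Z_{n',a}Z_{n',a}^T\,L^{(b)}_gZ_{n,a}Z_{n,a}^TL^{(b)*}_g\big)\le\tr\big(\rho_aL^{(b)}_g\rho_aL_g^{(b)*}\big).
\]
Together with \eqref{eq:purity} and the Cauchy--Schwarz inequality, this proves \eqref{eq:overlap}.

Next fix $1\le b\le n\le t$ and put $M=L^{(b)}(\nu)^{1/2}$. The partial derivatives of $\tilde\sigma$ of order $k$, for $1\le k\le t$, are bounded by $t^{(k-1)/2}\sqrt{(k-1)!}\le t^t$. To see this, let one derivative fall on $\sigma$ and the others on the Gaussian density. By the chain rule, $\nabla^n\tilde\sigma(u)$ is a sum of at most $(2t)^t$ terms. Each is such a partial derivative, evaluated at $u$, times a tensor
\[
T=T_1\otimes\dots\otimes T_k .
\]
The factors sit on the blocks of a partition of the $n$ indices, and each $T_j$ is a derivative of positive order of $\operatorname{Re}u$ or $\operatorname{Im}u$.

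Let $T_1$ be the factor that carries the first index, and suppose that it carries $b_1\ge1$ of the first $b$ indices. The inner product $\langle L_g^{(b)}T,T\rangle$ is a product over the blocks, and $T_1$ is symmetric. Hence
\[
\|MT\|^2\le\EE_{g\sim\nu}\big|\langle L^{(b_1)}_gT_1,T_1\rangle\big|\ \prod_{j\ge2}\|T_j\|^2 .
\]
We have $\EE\|T_j\|^2\le t^t$, and hypercontractivity gives $(\EE\|T_j\|^{2t})^{1/t}\le(2t)^t\,\EE\|T_j\|^2$. By H\"older's inequality, the product over $j\ge2$ has expectation $\lesssim1$. The Cauchy--Schwarz inequality and \eqref{eq:overlap} then give $\EE\|MT\|\lesssim\delta^{1/12}$. Since $w_n=\EE\nabla^n\tilde\sigma(u)/\sqrt{n!}$, we conclude that $\|Mw_n\|^2\lesssim\delta^{1/6}$. It remains to sum over $b$ and $n$.
\end{proof}

\subsection{The variance of a network}

\begin{proposition}\label{prop:propagation} ({\bf Propagation})
Let $\mathcal N$ be a non-expansive G-CNN of depth $m$. Let $\nu_0,\dots,\nu_m$ be test measures such that $(\nu_i,\nu_{i+1})$ is an $(A_i,\eta_i)$-step for each $i<m$. If $\mathcal N$ is central, weak steps suffice. Define
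\[
y_m=\nu_m(\{\mathbf 1\}),\qquad y_i=K\,(A_iy_{i+1}+\eta_i)^{1/6}\quad(0\le i<m).
\]
Then $v(\mathcal N)^{1/2}\le 3m\,t^{-1/2}+y_0^{1/2}$.
\end{proposition}

\begin{proof}
Let $u^{j,k}=X^j_k(\mathbf 1)$. We define polynomial approximations $\tilde u^{j,k}$. They start from $f(\mathbf 1)$ and use the same linear layers, but each activation is replaced by the operation $u\mapsto w$ of Lemma \ref{lem:activation}. The function $\tilde\sigma$ is $1$-Lipschitz, so the variances $s_k^2$ of the inputs of these operations satisfy $\sum_ks_k^2\le1$ in each layer. If $\mathcal N$ is central, all these polynomials are conjugation invariant.

Let $e_j^2=\sum_k\EE|u^{j,k}-\tilde u^{j,k}|^2$. Applying $\Pi_t$ to the true channels of layer $j+1$ changes them by at most $t^{-1/2}$ in this norm, by \eqref{eq:sobolev}. Replacing the inputs of the activations by their approximations costs at most $e_j$. Finally, $|\sigma-\tilde\sigma|\le\sqrt2\,s_kt^{-1/2}$ in channel $k$. Thus $e_{j+1}\le e_j+3t^{-1/2}$, and $e_m\le3mt^{-1/2}$.

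We claim that $\sum_kQ_{\nu_{m-j}}(\tilde u^{j,k})\le y_{m-j}$. For $j=0$ this is the identity $Q_\nu(f(\mathbf 1))=\nu(\{\mathbf 1\})$. The induction step follows from \eqref{eq:linear}, Lemma \ref{lem:activation} and H\"older's inequality
\[
\sum_ks_k^{5/3}x_k^{1/6}\le\Big(\sum_ks_k^2\Big)^{5/6}\Big(\sum_kx_k\Big)^{1/6}.
\]
The number $v(\mathcal N)^{1/2}$ is the norm of the projection of $(u^{m,k})_k$ onto the $\Lambda$-invariant functions of mean zero. For $(\tilde u^{m,k})_k$, the square of this norm is at most $\sum_kQ_{\nu_0}(\tilde u^{m,k})\le y_0$. The triangle inequality finishes the proof.
\end{proof}

\begin{corollary}\label{cor:log}
In Proposition \ref{prop:propagation}, suppose that $A_i\le8$, $\eta_i\le\delta$ and $\nu_m(\{\mathbf 1\})\le\delta$, where $0<\delta<1$. Then
\[
v(\mathcal N)\le C\,2^m\big(\log(1/\delta)\big)^{-1/3}.
\]
\end{corollary}

\begin{proof}
By induction, $y_{m-j}\le(2K)^{6/5}\delta^{6^{-j}}$. Put $x=6^{-m}\log(1/\delta)$. If $x$ exceeds a suitable absolute constant, we can choose $t$ comparable to $x^{1/3}$ with $(2K)^{6/5}\le e^{x/2}$. Then $y_0\le e^{-x/2}$, and $v(\mathcal N)\le C(m+1)^2x^{-1/3}$. For smaller $x$ this inequality follows from $v(\mathcal N)\le1$. Finally, $(m+1)^26^{m/3}\le C\,2^m$.
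\end{proof}

To find steps, we will use the following consequence of Schur's lemma.

\begin{lemma}\label{lem:schur}
Let $\lambda$ and $\rho$ be as in \eqref{eq:step}, and let $N\le G$. For $\theta\in\widehat N$, let $d_\theta$ be its degree and $P_\theta$ the isotypic projection in $\lambda|_N$. Then
\[
\EE_{g\in N}\tr\big(\rho\,\lambda(g)\rho\,\lambda(g)^*\big)\le\sum_{\theta\in\widehat N}\frac{\tr(\rho P_\theta)}{d_\theta}.
\]
\end{lemma}

\begin{proof}
The positive operator $\EE_{g\in N}\lambda(g)\rho\lambda(g)^*$ commutes with $\lambda(N)$ and has trace at most $1$. On the range of $P_\theta$ its eigenvalues have multiplicity at least $d_\theta$, so they are at most $1/d_\theta$.
\end{proof}

\section{Networks with class function filters}\label{sec:class}

\subsection{One commutator for each layer}

Let $\mu_0$ be the uniform measure on $G$. Let $\mu_{i+1}$ be the law of $[a,h]$, where $a\sim\mu_i$ and $h$ is uniform and independent of $a$. Then $\np_i(G)=\mu_i(\{\mathbf 1\})$, and this number is nondecreasing in $i$.

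For a unitary representation $\lambda$, the class average $B_a=\EE_h\lambda(h^{-1}ah)$ depends only on the class of $a$, and $\EE_h\lambda([a,h])=\lambda(a)^*B_a$. Since $\mu_i$ is conjugation invariant,
\begin{equation}\label{eq:mu}
\lambda(\mu_{i+1})=\EE_{a\sim\mu_i}B_a^*B_a\ge0 .
\end{equation}
So all the $\mu_i$ are test measures.

\begin{lemma}\label{lem:commutator}
For every $i\ge0$, the pair $(\mu_i,\mu_{i+1})$ is a weak $(8,0)$-step.
\end{lemma}

\begin{proof}
By \eqref{eq:mu} and the orthogonality of characters, $\lambda(\mu_1)=\sum_{\pi\in\widehat G}d_\pi^{-2}P_\pi$. Lemma \ref{lem:schur} and the Cauchy--Schwarz inequality bound the average in \eqref{eq:step} by $\tr(\rho\lambda(\mu_1))^{1/2}\le1$. This settles the case $i=0$.

Let $i\ge1$, and let $\lambda,\alpha,\rho$ be as in Definition \ref{def:step}. Fix $a\in G$ and put
\[
\varepsilon=\EE_h\tr\big(\rho\,\lambda([a,h])\,\rho\,\lambda([a,h])^*\big).
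\]
We claim that
\begin{equation}\label{eq:trace}
\EE_h\big|\tr\big(\rho\,\lambda([a,h])\big)\big|^2\ge\varepsilon^3/8 .
\end{equation}
We may assume that $\varepsilon>0$. Let $W=\lambda(a)\rho^{1/2}$ and $\omega=\EE_h\,\alpha(h)^*WW^*\alpha(h)$. We have $\lambda([a,h])=\lambda(a)^*\alpha(h)^*\lambda(a)\alpha(h)$, and $\rho$ commutes with $\alpha$. It follows that
\[
\varepsilon=\tr(WW^*\omega),\qquad\tr\big(\rho\,\lambda([a,h])\big)=\big\langle\alpha(h)^*W\alpha(h),W\big\rangle_{\HS}.
\]
Since $\tr WW^*\le1$, the largest eigenvalue of $\omega$ is at least $\varepsilon$. Let $P$ be the projection onto its eigenspace, and let $r$ be the rank of $P$. Let $P'$ be the spectral projection of $\rho$ for the eigenvalues that are at least $\varepsilon/2$. Its rank is at most $2/\varepsilon$. Both projections commute with $\alpha$. Moreover,
\[
\|PW\|^2_{\HS}=\tr(P\omega)\ge r\varepsilon,\qquad\|PW(I-P')\|_{\HS}^2\le r\varepsilon/2,
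\]
so that $\|PWP'\|^2_{\HS}\ge r\varepsilon/2$.

Consider the Hilbert space of all operators $Y$, with the unitary maps $Y\mapsto\alpha(h)^*Y\alpha(h)$. The subspace $\mathcal E$ of operators of the form $PYP'$ is invariant and has dimension at most $2r/\varepsilon$. Let $W_h=\alpha(h)^*W\alpha(h)$ and $\Omega=\EE_h\langle\,\cdot\,,W_h\rangle W_h$. The left side of \eqref{eq:trace} is the squared Hilbert--Schmidt norm of $\Omega$. The compression of $\Omega$ to $\mathcal E$ has trace $\|PWP'\|_{\HS}^2$. By the Cauchy--Schwarz inequality,
\[
\|\Omega\|_{\HS}^2\ge\frac{(r\varepsilon/2)^2}{2r/\varepsilon}\ge\frac{\varepsilon^3}8 ,
\]
which is \eqref{eq:trace}.

Since $\rho$ commutes with $\alpha$, the map $g\mapsto\tr(\rho\lambda(g))$ is a class function. Hence
\[
|\tr(\rho\lambda(g))|^2=|\tr(\rho B_g)|^2\le\tr(\rho B_g^*B_g).
\]
We insert this in \eqref{eq:trace} and average over $a\sim\mu_{i-1}$. Jensen's inequality and \eqref{eq:mu} give \eqref{eq:step} with $A=8$ and $\eta=0$.
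\end{proof}

Lemma \ref{lem:commutator}, Corollary \ref{cor:log} and \eqref{eq:reduction} prove the following estimate.

\begin{theorem}\label{th:commutator} ({\bf Commutator bound})
Let $G$ be a finite group with $\np_m(G)<1$. Then $V_m^{\cl}(G)$, and the variance of every central non-expansive G-CNN of depth $m$, are at most
\[
C\,2^m\left(\log\frac1{\np_m(G)}\right)^{-1/3}.
\]
\end{theorem}

\subsection{From commutators to nilpotent subgroups}

\begin{theorem}\label{th:group}
For every $m\ge0$ and $\varepsilon>0$ there are $b$ and $c$ such that every finite group with $\np_m(G)\ge\varepsilon$ has a nilpotent subgroup of index at most $b$ and class at most $c$.
\end{theorem}

The proof is by compactness and gives no values for $b$ and $c$. For any group $\Gamma$, put $Z_0=\{\mathbf 1\}$, and let $Z_{i+1}/Z_i$ consist of the elements of $\Gamma/Z_i$ with finitely many conjugates. The group is \emph{FC-nilpotent} if $Z_i=\Gamma$ for some $i$. This property passes to subgroups and quotients. We use three classical facts.
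\begin{itemize}
\item[(F1)] A finitely generated FC-nilpotent group has a nilpotent subgroup of finite index \cite{DM}.
\item[(F2)] A polycyclic group whose finite quotients are all nilpotent is nilpotent (Hirsch; see \cite[Section 5.4]{Robinson}).
\item[(F3)] The index of the Fitting subgroup $\Fit(E)$ of a finite group $E$ does not change when $E$ is divided by its Frattini subgroup. If the Frattini subgroup is trivial, then $\Fit(E)$ is the product of the abelian minimal normal subgroups, and it has a complement in $E$ (Gasch\"utz; see \cite[Section 5.2]{Robinson}).
\end{itemize}
In the last case, $\Fit(E)$ is the centralizer of the socle $\Soc(E)$. Indeed, the elements of a complement that centralize the socle form a normal subgroup of $E$. This subgroup meets the socle trivially, so it is trivial.

All ultraproducts below are taken along nonprincipal ultrafilters on countable sets. A subset is \emph{internal} if it is an ultraproduct of subsets. We use \L o\'s's theorem and countable saturation: if countably many internal sets cover an internal set, then finitely many of them do. We also use the Loeb probability measure on an ultraproduct of finite groups. It is translation invariant, countable unions of internal sets are measurable, and it satisfies Fubini's theorem. See \cite{BT} for these tools.

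In an ultraproduct $\Gamma$, each $Z_i$ is a countable union of internal sets. To see this, suppose that $Z_i$ is an increasing union of internal sets $D_k$. By saturation, $a\in Z_{i+1}$ if and only if, for some $k$, the class of $a$ is covered by $k$ translates of $D_k$. For fixed $k$ this is an internal condition.

For $a\in Z_{i+1}$, let $C_i(a)$ be the set of elements that commute modulo $Z_i$ with all conjugates of $a$. It is a normal subgroup of finite index and a countable union of internal sets. Its complement, a finite union of cosets, is also such a union. By saturation, $C_i(a)$ is internal.

\begin{lemma}\label{lem:FC}
An ultraproduct of finite groups with $\np_m\ge\varepsilon$ is FC-nilpotent.
\end{lemma}

\begin{proof}
A measurable subgroup of infinite index has measure zero. So if $a\notin Z_{i+1}$, then $[a,h]\notin Z_i$ for almost every $h$. By Fubini's theorem, $[x_0,\dots,x_m]\ne\mathbf 1$ for almost all tuples with $x_0\notin Z_m$. Hence $Z_m$ has measure at least $\varepsilon$. It therefore has finite index, and $Z_{m+1}$ is the whole group.
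\end{proof}

\begin{lemma}\label{lem:fitting}
If an ultraproduct of finite groups $E_n$ is FC-nilpotent, then $[E_n:\Fit(E_n)]$ is bounded on a set in the ultrafilter.
\end{lemma}

\begin{proof}
By (F3) we may assume that the $E_n$ have trivial Frattini subgroups. Let $\Sigma$ be the ultraproduct of their socles. We first show that $\Sigma\cap Z_2\subset Z_1$.

Let $a\in\Sigma\cap Z_2$. The commutators $[a,h]$ with $h\in C_1(a)$ form an internal subset of $Z_1$. By saturation, there is $k$ such that each has at most $k$ conjugates. By \L o\'s's theorem, it is enough to prove the following statement about a finite group $E$: if $H$ is normal in $E$, if $a\in\Soc(E)$, and if $[a,h]$ has at most $k$ conjugates for every $h\in H$, then the centralizer of $a$ in $H$ has index bounded in terms of $k$.

A minimal normal subgroup of $E$ is either centralized by $H$ or is a direct product of minimal normal subgroups of $H$. So we can write $\Soc(E)=M_0\times M_1\times\dots\times M_l$, where $H$ centralizes $M_0$ and the other factors are noncentral minimal normal subgroups of $H$. Let $K_j$ be the centralizer of $M_j$ in $H$. Let $\mathcal J$ be the set of $j\ge1$ for which the component $a_j$ of $a$ is nontrivial, and let $\mathcal J(h)$ be the set of those $j\in\mathcal J$ for which $[a_j,h]\ne\mathbf 1$. Each $j\in\mathcal J$ lies in $\mathcal J(h)$ for at least half of the elements $h\in H$, because $M_j$ meets the center of $H$ trivially.

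The elements of $H$ that centralize all $H$-conjugates of $[a,h]$ form a subgroup of index at most $k!$. For $j\in\mathcal J(h)$, the $j$-th components of these conjugates generate $M_j$. Therefore
\[
\Big[H:\bigcap_{j\in\mathcal J(h)}K_j\Big]\le k!\qquad\forall\ h\in H .
\]
In particular, $[H:K_j]\le k!$ for $j\in\mathcal J$. Choose a minimal subset $\mathcal J'\subset\mathcal J$ with $\bigcap_{\mathcal J'}K_j=\bigcap_{\mathcal J}K_j$. By minimality, any $s$ of the subgroups $K_j$ with $j\in\mathcal J'$ have an intersection of index at least $2^s$. Some $\mathcal J(h)$ contains half of $\mathcal J'$, so $|\mathcal J'|\le2\log_2k!$. Thus $\bigcap_{\mathcal J}K_j$, which centralizes $a$, has bounded index in $H$. This proves that $\Sigma\cap Z_2\subset Z_1$.

Suppose that $\Sigma\cap Z_i\subset Z_1$ and $a\in\Sigma\cap Z_{i+1}$. Then $[a,h]\in Z_1$ for all $h\in C_i(a)$, so $a\in Z_2$, and hence $a\in Z_1$. By induction, $\Sigma\subset Z_1$.

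Write $\Soc(E_n)$ as a direct product of minimal normal subgroups of $E_n$, and choose an element whose components are all nontrivial. Since $\Sigma\subset Z_1$, there is $k$ such that this element has at most $k$ conjugates for almost all $n$. The centralizer of its class has index at most $k!$ and centralizes $\Soc(E_n)$. It is therefore contained in $\Fit(E_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:group}]
Suppose that the theorem is false. Choose groups $G_n$ with $\np_m(G_n)\ge\varepsilon$ that have no nilpotent subgroup of index and class at most $n$. Their ultraproduct $\Gamma$ is FC-nilpotent by Lemma \ref{lem:FC}.

There is $B$ such that every finite quotient of a subgroup of $\Gamma$ has a Fitting subgroup of index at most $B$. Otherwise, take a sequence of such quotients for which the index tends to infinity. Their ultraproduct is a quotient of a subgroup of an ultrapower of $\Gamma$. This ultrapower is again an ultraproduct of the groups $G_n$, indexed by $\mathbb N\times\mathbb N$. So Lemmas \ref{lem:FC} and \ref{lem:fitting} give a contradiction.

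Let $E\le\Gamma$ be finitely generated. For a normal subgroup $H$ of finite index in $E$, let $F_H$ be the preimage of $\Fit(E/H)$. These subgroups have index at most $B$, and $F_{H'}\le F_H$ if $H'\le H$. Hence there is a smallest one, $F$, and all finite quotients of $F$ are nilpotent. By (F1), $F$ is then polycyclic, and by (F2) it is nilpotent. So the set of nilpotent normal subgroups of index at most $B$ in $E$ is nonempty. It is finite, since $E$ is finitely generated. Under intersection, these sets form an inverse system. A point of the inverse limit gives a locally nilpotent normal subgroup $R$ of $\Gamma$, of index at most $B$.

Only finitely many subgroups of $\Gamma$ contain $R$, so there is a smallest internal one, which we call $R'$. We claim that for each $a\in Z_{i+1}$ there is $s$ such that
\begin{equation}\label{eq:descent}
[a,x_1,\dots,x_s]\in Z_i\qquad\forall\ x_1,\dots,x_s\in R'.
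\end{equation}
The subgroup $RC_i(a)$ is a finite union of cosets of $C_i(a)$. It is therefore internal, and it contains $R'$. We now work modulo $Z_i$. The normal closure $M$ of $a$ is finitely generated, and each element of $R'$ acts on $M$ like one of finitely many elements $r_1,\dots,r_l\in R$. We have $[M,R]\le M\cap R$, and $M\cap R$ is finitely generated because it has finite index in $M$. So $M\cap R$ and $r_1,\dots,r_l$ generate a nilpotent group. This proves \eqref{eq:descent}.

Applying \eqref{eq:descent} repeatedly, we see that every infinite sequence $x_0,x_1,\dots$ in $R'$ satisfies $[x_0,\dots,x_k]=\mathbf 1$ for some $k$. Write $R'$ as an ultraproduct of subgroups $R_n\le G_n$. They have index at most $B$ for almost all $n$. By the choice of $G_n$, almost every $R_n$ contains elements with $[x_{0,n},\dots,x_{n,n}]\ne\mathbf 1$. Put $x_{j,n}=\mathbf 1$ for $j>n$. The elements $x_j=(x_{j,n})_n$ of $R'$ then satisfy $[x_0,\dots,x_k]\ne\mathbf 1$ for all $k$, a contradiction.
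\end{proof}

\section{Networks with arbitrary filters}\label{sec:general}

Without conjugation invariance, we build steps from subgroups. Let $N$ be a random subgroup of $G$ whose law is invariant under conjugation. The expectation $\nu_N$ of the uniform measure on $N$ is a test measure, and $\nu_N(\{\mathbf 1\})=\EE\,|N|^{-1}$.

\begin{lemma}\label{lem:subgroups}
Let $N'\le N$ be two such random subgroups. Suppose that
\[
\PP(N'\le\ker\theta\mid N)\ge1/A\qquad\text{for every }\theta\in\widehat N\text{ with }d_\theta<D.
\]
Then $(\nu_N,\nu_{N'})$ is an $(A,1/D)$-step.
\end{lemma}

\begin{proof}
The projection $P_{N'}$ onto the $N'$-invariant vectors dominates the sum of the $P_\theta$ with $N'\le\ker\theta$. Hence $\sum_{d_\theta<D}P_\theta\le A\,\EE[P_{N'}\mid N]$. By Lemma \ref{lem:schur}, the average in \eqref{eq:step} is at most $A\tr(\rho\lambda(\nu_{N'}))+1/D$. It is also at most $1$, so its cube obeys the same bound.
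\end{proof}

We will use Jordan's theorem \cite[Theorem 14.12]{Isaacs}: a finite group of complex matrices of size less than $D$ has an abelian normal subgroup of index at most $j(D)$, where the integer $j(D)$ depends only on $D$. Recall that the solvable radical of a finite group is its largest solvable normal subgroup.

\begin{theorem}\label{th:radical} ({\bf Radical bound})
Let $R_n$ be the solvable radical of a finite group $G_n$. Suppose that the maximum of $[G_n:R_n]$ and the derived length of $R_n$ tends to infinity. Then, for each fixed $m$, the variance of non-expansive G-CNNs of depth $m$ on $G_n$ tends to zero uniformly.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$, and choose $t$ with $3mt^{-1/2}\le\varepsilon$. Put $\delta_0=\varepsilon^2$. Given $\delta_i$, choose $D_i$ with $K(2/D_i)^{1/6}\le\delta_i$, and put $\delta_{i+1}=1/(j(D_i)D_i)$.

Suppose that $G=G_n$ has a random chain $N_0\ge\dots\ge N_m$ such that $\EE|N_m|^{-1}\le\delta_m$ and
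\begin{equation}\label{eq:chain}
\PP(N_{i+1}\le\ker\theta\mid N_i)\ge1/j(D_i)\qquad\text{for all }\theta\in\widehat{N_i}\text{ with }d_\theta<D_i .
\end{equation}
We may conjugate the whole chain by an independent uniform element of $G$. Lemma \ref{lem:subgroups} and Proposition \ref{prop:propagation} then give $y_i\le\delta_i$ for all $i$, and $v(\mathcal N)\le4\varepsilon^2$. So it is enough to find such chains for large $n$. We may pass to subsequences. Write $R=R_n$.

Suppose first that the derived length of $R$ tends to infinity. Take $N_0=R$, and let $N_{i+1}$ be the derived subgroup of $N_i$ of order $j(D_i)+1$ in the derived series. By Jordan's theorem, $\theta(N_i)$ has derived length at most $j(D_i)+1$, so \eqref{eq:chain} holds. The derived length of $N_m$ tends to infinity, and hence so does $|N_m|$.

Suppose now that $[G:R]$ tends to infinity. The socle of $G/R$ is a product $T_1\times\dots\times T_r$ of nonabelian simple groups. Its order tends to infinity, because $G/R$ acts faithfully on it. For $\mathcal J\subset\{1,\dots,r\}$, let $T_{\mathcal J}$ be the corresponding subproduct. Let $H_{\mathcal J}$ be the last term of the derived series of the preimage of $T_{\mathcal J}$ in $G$. The group $H_{\mathcal J}$ is perfect, it increases with $\mathcal J$, and it maps onto $T_{\mathcal J}$ with solvable kernel.

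Let $\theta$ be a representation of $H_{\mathcal J}$ of degree less than $D$. The image of $\ker\theta$ is normal in $T_{\mathcal J}$, so it equals $T_{\mathcal I}$ for some $\mathcal I\subset\mathcal J$. Then $\theta(H_{\mathcal I})\le\theta(R\cap H_{\mathcal J})$ is both perfect and solvable, and so it is trivial. Moreover, $T_{\mathcal J\setminus\mathcal I}$ is a quotient of $\theta(H_{\mathcal J})$ with no nontrivial abelian normal subgroup. By Jordan's theorem,
\begin{equation}\label{eq:jordan}
H_{\mathcal I}\le\ker\theta,\qquad 2^{|\mathcal J\setminus\mathcal I|}\le|T_{\mathcal J\setminus\mathcal I}|\le j(D).
\end{equation}

If the order of the largest factor, say $T_1$, tends to infinity, take $N_i=H_{\{1\}}$ for all $i$. For large $n$, \eqref{eq:jordan} shows that its representations of degree less than $D_i$ are trivial, and its order exceeds $1/\delta_m$.

In the remaining case $r$ tends to infinity. Let $\mathcal J_0=\{1,\dots,r\}$, let $\mathcal J_{i+1}$ be a uniform random subset of $\mathcal J_i$, and put $N_i=H_{\mathcal J_i}$. Then \eqref{eq:chain} follows from \eqref{eq:jordan}, since $\mathcal J_{i+1}\subset\mathcal I$ with conditional probability $2^{-|\mathcal J_i\setminus\mathcal I|}$. Finally,
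\[
\EE|N_m|^{-1}\le\EE\,2^{-|\mathcal J_m|}=(1-2^{-m-1})^r\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Relaxing the bound on the depth}\label{sec:infinite}

\subsection{The energy of white noise}

For white noise, the deep layers of a scattering network carry little energy, uniformly in the group and the wavelets.

\begin{lemma}\label{lem:energy}
Let $f$ be a white noise on a finite group. For every $\beta$-admissible frame and every $m>1/\beta$,
\[
\sum_{|p|\ge m}\EE\|S[p]f\|^2\le\frac3{\log(\beta m)} .
\]
Consequently, $V_{\infty,\beta}(G)\le V_m(G)+3/\log(\beta m)$ for both classes of frames.
\end{lemma}

\begin{proof}
For $j\ge1$ and $|p|=j$, let $u_p=U[p]f(\mathbf 1)\ge0$. Put
\[
\mathcal E_j=\sum_{|p|=j}\EE u_p^2=\sum_{|p|=j}\EE\|U[p]f\|^2,\qquad\mathcal M_j=\sum_{|p|=j}(\EE u_p)^2 .
\]
By \eqref{eq:parseval} and Jensen's inequality,
\begin{equation}\label{eq:split}
\mathcal E_j-\mathcal E_{j+1}=\sum_{|p|=j}\EE\|S[p]f\|^2\ge\beta\,\mathcal M_j .
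\end{equation}
So the sum in the statement is at most $\mathcal E_m$, which we may assume to be positive.

For a nonzero Lipschitz function $u\ge0$ of the noise, Jensen's inequality and the Gaussian logarithmic Sobolev inequality \cite{Gross} give
\[
\EE u^2\,\log\frac{\EE u^2}{(\EE u)^2}\le\EE\Big[u^2\log\frac{u^2}{\EE u^2}\Big]\le2\,\EE\|\nabla u\|^2 .
\]
We sum over $|p|=j$ and use the log-sum inequality and \eqref{eq:sobolev}. This gives $\mathcal E_j\log(\mathcal E_j/\mathcal M_j)\le2$. Since $x\ge e^{-1/x}$ for $x>0$, we have for $1\le j\le m$
\[
\mathcal M_j\ge\mathcal E_j\,e^{-2/\mathcal E_j}\ge e^{-3/\mathcal E_j}\ge e^{-3/\mathcal E_m}.
\]
Summing \eqref{eq:split} over $1\le j\le m$ yields $1\ge\beta m\,e^{-3/\mathcal E_m}$, as required.
\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{th:nil} ({\bf Nilpotency criterion})
Let $\mathcal G$ be a family of finite groups and let $0<\beta<1$. The following are equivalent.
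\begin{itemize}
\item[i)] $\inf_{G\in\mathcal G}V^{\cl}_{\infty,\beta}(G)>0$.
\item[ii)] $\inf_{G\in\mathcal G}V^{\cl}_m(G)>0$ for some $m$.
\item[iii)] $\inf_{G\in\mathcal G}\np_m(G)>0$ for some $m$.
\item[iv)] There are $b$ and $c$ such that every $G\in\mathcal G$ has a nilpotent subgroup of index at most $b$ and class at most $c$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:energy} shows that i) implies ii). Theorem \ref{th:commutator} shows that ii) implies iii), and Theorem \ref{th:group} shows that iii) implies iv). A subgroup of index at most $b$ contains a normal subgroup of index at most $b!$. So iv) implies i) by Theorem \ref{th:construction}.
\end{proof}

\begin{theorem}\label{th:sol} ({\bf Solvability criterion})
Let $\mathcal G$ be a family of finite groups and let $0<\beta<1$. The following are equivalent.
\begin{itemize}
\item[i)] $\inf_{G\in\mathcal G}V^{\all}_{\infty,\beta}(G)>0$.
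\item[ii)] $\inf_{G\in\mathcal G}V^{\all}_m(G)>0$ for some $m$.
\item[iii)] There are $b$ and $c$ such that every $G\in\mathcal G$ has a solvable subgroup of index at most $b$ and derived length at most $c$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:energy} shows that i) implies ii). If ii) holds, then \eqref{eq:reduction} and Theorem \ref{th:radical} show that the solvable radicals have bounded index and bounded derived length. This gives iii). As above, iii) implies i) by Theorem \ref{th:construction}.
\end{proof}

\begin{theorem}\label{th:exact} ({\bf Exact depth})
For each $m\ge1$ there are $c_m,C_m>0$ with the following property. Let $G$ be a nontrivial finite group, and let $\ell$ be the least prime factor of $|G|$.
\begin{itemize}
\item[a)] If $G$ is nilpotent of class at most $m$, then $V^{\cl}_m(G)\ge c_m$. Otherwise $V_m^{\cl}(G)\le C_m(\log\ell)^{-1/3}$.
\item[b)] If $G$ is solvable of derived length at most $m$, then $V^{\all}_m(G)\ge c_m$. Otherwise $V_m^{\all}(G)\le C_m(\log\ell)^{-1/3}$.
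\end{itemize}
The upper bounds also hold for the variance of every non-expansive G-CNN of depth at most $m$, assumed to be central in case a).
\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{th:construction} with $b=1$, $c=m$ and $\beta=1/2$.

For a), let $\zeta_i$ be the upper central series of $G$, and suppose that $\zeta_m\ne G$. A proper subgroup has index at least $\ell$, so $x_0\in\zeta_m$ with probability at most $1/\ell$. If $a\notin\zeta_{i+1}$, then $\{h:[a,h]\in\zeta_i\}$ is a proper subgroup. It follows that $\np_m(G)\le(m+1)/\ell$. We apply Theorem \ref{th:commutator} if $\ell\ge(m+1)^2$, and the trivial bound $1$ otherwise.

For b), suppose that the derived subgroup $G^{(m)}$ is nontrivial, and take $N_i=G^{(i)}$. The degree of an irreducible representation divides the order of the group. So an irreducible representation of $N_i$ of degree less than $\ell$ has degree one, and it is trivial on $N_{i+1}$. By Lemma \ref{lem:subgroups} we obtain $(1,1/\ell)$-steps. Also $|N_j|\ge\ell$ for $j\le m$. Corollary \ref{cor:log} with $\delta=1/\ell$ and \eqref{eq:reduction} finish the proof.
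\end{proof}

\section{Examples}\label{sec:examples}

In these examples $m$ and $0<\beta<1$ are fixed.

\begin{example}
Abelian groups and dihedral groups have an abelian subgroup of index at most $2$. By Theorem \ref{th:construction}, one layer of class function wavelets has a margin on all of them.
\end{example}

\begin{example}
The group $\Aff(\FF_p)$ has derived length at most $2$, so $V_2^{\all}(\Aff(\FF_p))\ge c_2$. On the other hand, each of its nontrivial elements has at least $p-1$ conjugates. Hence $\np_m\le(m+1)/(p-1)$, and both $V^{\cl}_m$ and $V^{\cl}_{\infty,\beta}$ tend to zero as $p\to\infty$. For white noise, this answers the question of \cite{ABH} on the best kernels for these groups: no choice of kernels keeps the margin bounded below. The remedy is to filter with the individual characters of the translation subgroup, which are not class functions.
\end{example}

\begin{example}
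For $n\ge5$, the group $S_n$ has trivial solvable radical. So $V^{\all}_m(S_n)$ and $V^{\all}_{\infty,\beta}(S_n)$ tend to zero, and so does the variance of every sequence of non-expansive G-CNNs of bounded depth. The same holds for the nonabelian finite simple groups. In particular, on these families the channel means of such networks cannot approximate the invariant of Proposition \ref{prop:benchmark} in mean square with vanishing error, at any width.
\end{example}

\begin{example}
The upper unitriangular $n\times n$ matrices over $\FF_p$ form a group of class $n-1$ and derived length $\lceil\log_2n\rceil$. Fix $n\ge2$ and let $p\to\infty$. By Theorem \ref{th:exact}, the least depth at which the margin can stay bounded below is $n-1$ for class function wavelets, and $\lceil\log_2n\rceil$ for arbitrary filters.
\end{example}

\begin{remark}
The experiment on $S_6$ in \cite{ABH} uses independent values that are uniform in $[-1/2,1/2]$. Such a value is a $1$-Lipschitz function of a standard Gaussian variable, and this function can be counted as one more layer of a central G-CNN. So Theorems \ref{th:commutator} and \ref{th:radical} also apply to those signals, with $m+1$ in place of $m$.
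\end{remark}

\end{document}
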